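# THE MINIMAX NUMBER OF TERMS FOR RANDOM VARIATE GENERATION FROM SUCCESSIVE UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

The series method samples from a density by means of a dominating curve and two convergent sequences of bounds. We ask how many terms are needed for $m$ independent variates when the terms at each point are computed in order, the area under the dominating curve is known, and the generator must be exact for all admissible densities and bounds. Costs are taken in the worst case over inputs whose bounds have given $L_1$ errors. For every pair of error sequences, the series method has exactly the smallest expected cost. Its typical cost, however, can be far from the smallest. We find the smallest cost attainable with a fixed probability, up to a constant factor in $m$, and give a generator that attains it without knowing the errors. If the lower and upper bounds have errors of orders $n^{-a}$ and $n^{-b}$, the series method has the optimal order if and only if $a\le b$ or $b\ge 1/2$. If $a>1$, then $O(m^2)$ terms suffice with any fixed probability below one, however slowly the upper bounds converge.

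*Key Words and Phrases:* random variate generation; series method; rejection method; lower bounds; multilevel estimation.

## 1. INTRODUCTION

Suppose that $m$ independent random variables with density $f$ on the real line are wanted, and that, as in Devroye (1981), only bounds for $f$ can be computed. We assume that:

(i) a function $h\ge f$ is given, together with its integral $\gamma\in(1,\infty)$, and we can sample from the density $ph$, where $p=1/\gamma$;

(ii) there are measurable functions $g_n$ and $f_n$, converging pointwise to $f$, with
$$0=g_0\le g_1\le\cdots\le f\le\cdots\le f_1\le f_0=h;$$

(iii) the $n$-th *term* at $x$, that is, the pair $(g_n(x),f_n(x))$, costs one unit and is available only after the first $n-1$ terms at $x$.

The monotonicity in (ii) can be arranged by taking running maxima and minima. Assumption (iii) describes the computation of partial sums.

We call $(f,(g_n),(f_n))$ an *input*. A *generator* is a measurable randomized procedure that knows $h$, $\gamma$ and $m$, and learns about the input only by asking for terms. On every input it must halt with probability one and return $m$ independent variates with density $f$. It may choose its points adaptively, come back to old points, and return points that it never examined. Its cost $N$ is the number of terms used. All other operations are free.

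A *trial* is a pair $(X,U)$ of independent random variables, where $X$ has density $ph$ and $U$ is uniform on $(0,1)$. It is *accepted* at the first depth $n\ge1$ with $Uh(X)\le g_n(X)$, and *rejected* at the first depth with $Uh(X)>f_n(X)$. Until one of these happens, it is *open*. Devroye's generator is the following.

**Algorithm S0 (The Series Method).**

0.1 Draw a trial, and compute terms until it is accepted or rejected.

0.2 If $m$ trials have been accepted, exit with their points $X$. Otherwise go to 0.1.

The *profile* of an input is the pair of sequences
$$\varepsilon_n=\int(f-g_n),\qquad \eta_n=\int(f_n-f).$$
Any two nonincreasing null sequences with $\varepsilon_0=1$ and $\eta_0=\gamma-1$ can occur. A trial is accepted after depth $n$ with probability $p\varepsilon_n$, and rejected after depth $n$ with probability $p\eta_n$. Put
$$r_n=\varepsilon_n+\eta_n,\qquad v_n=\min(\varepsilon_n,\eta_n),\qquad c_n=r_0+\cdots+r_n .$$
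Let $\mathcal L$ be the set of depths at which $c_n$ doubles: its first element is $0$, and the successor of $l$ is the first $n$ with $c_n\ge2c_l$, if there is one. For $x>0$ define
$$A(x)=x\sum_{n:\ \varepsilon_n\ge1/x}r_n,\qquad B(x)=x\sum_{n:\ \eta_n\ge1/x}r_n,\qquad C(x)=x^2\Big(\sum_{l\in\mathcal L:\ v_l\ge1/x}\sqrt{c_lv_l}\Big)^2,$$
and
$$T_0=A+B,\qquad T=A+\min(B,C).\tag{1}$$
Note that $T(\lambda x)\ge\lambda T(x)$ for $\lambda\ge1$, and likewise for $T_0$.

**Theorem 1.** *For each $\beta\in(0,1)$ there is a constant $K$, depending on $\beta$ only, such that the following hold for all $h$ and $m$.*

(a) *There is a generator for which, on every input, $N\le T(Km)$ with probability at least $1-\beta$. Here $T$ is computed from the profile of the input, which the generator is not told.*

(b) *For every generator and every profile, there is an input with that profile on which $N\ge T(m/K)$ with probability at least $1-\beta$.*

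(c) *On every input, S0 satisfies $T_0(m/K)\le N\le T_0(Km)$ with probability at least $1-\beta$.*

**Theorem 2.** *For every generator and every profile, the supremum of $E(N)$ over the inputs with that profile is at least $m\sum_{n\ge0}r_n$, whether this sum is finite or not. Algorithm S0 has exactly this expected cost on each such input.*

In (1), $A$ is the cost of finding the accepted trials, and $B$ is the cost of confirming the rejections. The second cost can be avoided. Since $f$ integrates to one, the open trials may be abandoned once the lower bounds account for all but about $1/m$ of the mass, and $C$ is the cost of verifying that they do. By Theorem 1, no other saving is possible in the worst case. By Theorem 2, even this saving cannot reduce the worst-case mean.

For the expected time of S0 and its variants, see Devroye (1981; 1986, Chapter IV) and, in an application to exit times, Herrmann and Zucca (2019). For random bounds, see Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). These analyses concern particular algorithms. The closest lower bound known to us is that of Letac (1975), on the mean number of candidates used by a rule that stops an independent sequence (see Devroye (1986), Chapter II). Theorem 2 is a counterpart for terms and for arbitrary generators. The fluctuations behind the factor $x^2$ in $C$ also appear in the extra head problem (Liggett (2002), Holroyd and Peres (2005)) and in Huber's (2016) lower bound for Bernoulli factories.

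Our construction borrows the multilevel estimates of Heinrich (1998) and Giles (2008). Like the acceptance-complement method of Kronmal and Peterson (1981), it follows a failed attempt by a draw from the remaining mass. The lower bound uses a change of measure in the manner of Lai and Robbins (1985).

The generator is described in Section 2 and analyzed in Section 3. Section 4 contains the lower bounds, and Section 5 contains examples.

## 2. THE CERTIFIED SERIES METHOD.

Fix an integer $R\ge4$, which will depend on $\beta$ only. We assume that $m\ge R^2$. For smaller $m$, generate $R^2$ variates and discard the surplus.

A *plan* consists of depths $0=n_0<\cdots<n_J=d$, guesses $b_j\in[0,1]$ with $b_0=p$ and $b_J=0$, and integers $k_0,\ldots,k_{J-1}\ge8\gamma m$. For a trial, let $H_j$ be $1$, $0$ or $b_j$ according as the trial has been accepted, has been rejected, or is still open at depth $n_j$. Write $G=\int g_d=1-\varepsilon_d$. Then $H_0=p$ and $E(H_J)=pG$.

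**Algorithm S3 (One Attempt with a Given Plan).**

3.1 For each $j<J$, run $k_j$ new trials up to depth $n_{j+1}$, and compute for each of them $Y=(4\gamma m/k_j)(H_{j+1}-H_j)$. Let $Z$ be the product of all the numbers $1+Y$.

3.2 With probability $(1-R^{-2})\min(1,Z)$, go to 3.3. Otherwise fail.

3.3 Run $\ell=\lfloor e\gamma m\rfloor$ new trials up to depth $d$. If fewer than $m$ are accepted, fail. Otherwise succeed, and return the points of the first $m$ accepted trials, in the order in which they were drawn.

The numbers $Y$ are independent, and $|Y|\le1/2$. Their means telescope, so that
$$\sum E(Y)=-4m\varepsilon_d,\qquad E(Z)\le e^{-4m\varepsilon_d}.\tag{2}$$
Let $t$ be the probability that S3 succeeds. Given success, its output consists of $m$ independent variates with density $g_d/G$.

We use the linear Bernoulli factory (Keane and O'Brien (1994), Nacu and Peres (2005), Huber (2016)). Given constants $\Gamma>0$ and $\sigma\in(0,1)$, and independent tosses of a coin with unknown probability $q\le(1-\sigma)/\Gamma$, it halts with probability one and produces an event of probability $\Gamma q$.

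**Lemma 1.** *For every plan and every input, $t\le(1-R^{-2})G^m$. If $G>0$, an event of probability $t/G^m$ can be generated from an almost surely finite number of terms.*

*Proof.* Let $\varphi$ be the probability that a binomial $(\ell,pG)$ variable is at least $m$. By (2),
$$t\le(1-R^{-2})\,e^{-4m(1-G)}\varphi.$$
If $G\ge1/2$, then $e^{-4(1-G)}\le G$. If $G<1/2$, then $e^{-4m(1-G)}\le e^{-2m}$ and $\varphi\le\binom{\ell}{m}(pG)^m\le e^{2m}G^m$. This proves the inequality.

Next,
$$\varphi=(pG)^m\sum_{i=0}^{\ell-m}\binom{m-1+i}{i}(1-pG)^i,\qquad \sum_{i=0}^{\ell-m}\binom{m-1+i}{i}=\binom{\ell}{m}.$$
Draw $i\in\{0,\ldots,\ell-m\}$ with probability proportional to $\binom{m-1+i}{i}$. Declare heads if steps 3.1 and 3.2 do not fail and none of $i$ further trials is accepted by depth $d$. If $q$ is the probability of heads, then $t/G^m=\binom{\ell}{m}p^mq$. The factory applies with $\sigma=R^{-2}$. ∎

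Plans are chosen from a pilot sample of $\gamma M$ trials, where $M=\lceil\gamma R^4m\rceil/\gamma$. Let $M\hat r_n$ be the number of pilot trials open at depth $n$, and put $\hat c_n=\hat r_0+\cdots+\hat r_n$. Each depth $d$ at which a pilot trial is accepted receives a plan, as follows.

Starting from $n_0=0$, let $n_{j+1}$ be the first $n>n_j$ such that $\hat c_n\ge2\hat c_{n_j}$ or $n=d$. For $j<J$, divide the pilot trials open at depth $n_j$ into those accepted by depth $d$ and the others. Let $Mw_j$ be one plus the size of the smaller group. For $0<j<J$, set $b_j=1$ if the first group is the larger, and $b_j=0$ otherwise. Finally, set
$$\tau(d)=M^2\Big(\sum_{j<J}\sqrt{w_j\hat c_{n_j}}\Big)^2,\qquad k_j=\Big\lceil\gamma M\sqrt{\tau(d)\,w_j/\hat c_{n_j}}\Big\rceil.\tag{3}$$
The number rounded up in (3) is at least $\gamma M^2w_j\ge\gamma M\ge8\gamma m$, as a plan requires. The plan uses the pilot sample only up to depth $d$.

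**Algorithm S4 (The Certified Series Method).**

4.0 (Preparation.) Draw the pilot trials, and set $z=1$.

4.1 Advance all open pilot trials together, one depth at a time, as far as is possible with at most $z$ terms spent on the pilot sample in total. If none remains open, exit with $m$ variates from a new run of S0.

4.2 Let $d$ be the largest depth at which a pilot trial has been accepted so far. If $d$ exists, has not been tested before, and has $\tau(d)\le z$, test it: run S3 with its plan $R$ times, discarding the outputs. If all $R$ runs succeed, go to 4.4.

4.3 Set $z=2z$, and go to 4.1.

4.4 Run S3 once more with the same plan. If it succeeds, exit with its output.

4.5 Obtain $m$ variates from a new run of S0. If all were accepted by depth $d$, then with probability $t/G^m$ discard them and repeat 4.5. If they are not discarded, exit with them.

**Lemma 2.** *S4 is a generator.*

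*Proof.* The loop 4.1–4.3 ends, because every pilot trial is eventually accepted or rejected. An exit from 4.1 is clearly exact.

Otherwise, condition on everything that happened before step 4.4. Let $\mu$ be the law of $m$ independent variates with density $f$, and let $\nu$ be the corresponding law for $g_d/G$. Step 4.4 contributes $t\nu$ to the law of the output. In one pass through 4.5, all variates are accepted by depth $d$ with probability $G^m$, and their conditional law is then $\nu$. Thus the pass discards $t\nu$ and keeps $\mu-t\nu$, whose mass is $1-t>0$. The output has law
$$t\nu+(1-t)\frac{\mu-t\nu}{1-t}=\mu .\qquad∎$$

## 3. ANALYSIS OF ALGORITHMS S0 AND S4.

A trial run up to depth $n$ uses $pc_{n-1}$ terms on the average, and S0 uses $\gamma m$ trials on the average. By Wald's identity, S0 has $E(N)=m\sum r_n$. In the same way, the expected number of its trials that are open at depth $D\ge1$ is $mr_D$, and the expected number of its terms of index at most $D$ is $mc_{D-1}$. Therefore, for S0,
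$$\Pr(N>k)\le mr_D+mc_{D-1}/k.\tag{4}$$
Given $x\ge1$, take the first $D$ with $\max(\varepsilon_D,\eta_D)<1/x$. Since $xc_{D-1}\le T_0(x)$, we get $\Pr(N>T_0(x))\le3m/x$. This is the upper bound in Theorem 1(c).

We turn to S4. In this section the constants in $O(\cdot)$ are absolute. We shall often use the fact that a finite sum in which each term is at least $\sqrt2$ times its predecessor is at most $4$ times its last term.

Imagine that all pilot trials are run to the end. Let $M\hat\varepsilon_n$ and $M\hat\eta_n$ be the numbers accepted and rejected after depth $n$.

**Lemma 3.** *With probability at least $1-18/R$, we have for all $n\ge0$*
$$\hat\varepsilon_n\le R\varepsilon_n,\quad \hat\eta_n\le R\eta_n,\quad \varepsilon_n\le4\hat\varepsilon_n+R/M,\quad \eta_n\le4\hat\eta_n+R/M.\tag{5}$$

*Proof.* As long as $\varepsilon_n>0$, the ratio $\hat\varepsilon_n/\varepsilon_n$ is a nonnegative martingale with mean one. So the first inequality fails for some $n$ with probability at most $1/R$.

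For $i\ge0$, let $n(i)$ be the last $n$ with $\varepsilon_n>2^iR/M$, if there is one. Since $M\hat\varepsilon_n$ is binomial with mean $M\varepsilon_n$, Chebyshev's inequality gives
$$\Pr\big(\hat\varepsilon_{n(i)}<\varepsilon_{n(i)}/2\big)\le4/(2^iR).$$
These probabilities sum to at most $8/R$. If none of these events occurs and $2^iR/M<\varepsilon_n\le2^{i+1}R/M$, then $\hat\varepsilon_n\ge\hat\varepsilon_{n(i)}\ge\varepsilon_n/4$. This gives the third inequality. The argument for $\eta_n$ is the same. ∎

In Lemmas 4 and 5 we condition on a pilot sample that satisfies (5). Since $\varepsilon_0=1$, some pilot trial is accepted. Let $d^*$ be the largest depth at which this happens. Then $\varepsilon_{d^*}\le R/M$. Also, $\hat r_n>0$ implies $\hat r_n\ge1/M$, and hence $r_n\le3R\hat r_n$. Therefore
$$c_n\le3R\hat c_n\quad\text{whenever }\hat r_n>0.\tag{6}$$

**Lemma 4.** *For each depth $d$ that has a plan, $M\hat c_{d-1}\le2\tau(d)$, and a run of S3 uses at most $13R\tau(d)$ terms on the average. For $d=d^*$, we have $1-t=O(R^{-2})$.*

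*Proof.* By construction, $\hat c_{n_{j+1}-1}<2\hat c_{n_j}$. Since $Mw_{J-1}\ge1$, the first inequality follows from (3). By (3) and (6), the mean cost of step 3.1 is at most
$$\sum_j6Rpk_j\hat c_{n_j}\le12R\tau(d).$$
The mean cost of step 3.3 is at most $3eRm\hat c_{d-1}\le\tau(d)$.

Now let $d=d^*$. Then $w_j=1/M+\min(\hat\varepsilon_{n_j},\hat\eta_{n_j})$, which is nonincreasing in $j$. Put $w_J=1/M$, and let $I$ indicate that a new trial is eventually accepted. We claim that
$$E(H_j-I)^2\le pRw_j,\qquad0\le j\le J.$$
For $j=0$, the left side is $p(1-p)\le pv_0$. For $j=J$, it is $p\varepsilon_{d^*}$. For the other $j$, it is $p\eta_{n_j}$ if $\hat\eta_{n_j}<\hat\varepsilon_{n_j}$, and $p\varepsilon_{n_j}$ otherwise. In each case the claim follows from (5).

Consequently $E(H_{j+1}-H_j)^2\le4pRw_j$. Since (3) gives $\sum_{j<J}w_j/k_j\le1/(\gamma M^2)$, we have
$$V:=\sum E(Y^2)\le64Rm^2/M^2\le64R^{-7}.$$
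As $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$1-\min(1,Z)\le(-\log Z)^+\le\Big|\sum Y\Big|+\sum Y^2.$$
By (2), the right side has mean at most $4m\varepsilon_{d^*}+\sqrt V+V=O(R^{-3})$. Step 3.2 therefore fails with probability $O(R^{-2})$. Finally, $\ell pG\ge2m$, so by Chebyshev's inequality step 3.3 fails with probability at most $2/m\le2R^{-2}$. ∎

Let $W=M\sum_n\hat r_n$ be the cost of completing the pilot sample, and put $z^*=\min(W,2\tau(d^*))$.

**Lemma 5.** $z^*\le104\,T(RM)$.

*Proof.* Put $x=RM$. By (5), $\hat\varepsilon_n>0$ implies $\varepsilon_n\ge1/x$, and $\hat\eta_n>0$ implies $\eta_n\ge1/x$. Since $\hat r_n\le Rr_n$, it follows that
$$W\le A(x)+B(x),\qquad M\hat c_{d^*-1}\le A(x).$$
For the same reasons, in the plan of $d^*$,
$$\sqrt{w_j}\le M^{-1/2}+\sqrt{Rv_{n_j}}\;1[v_{n_j}\ge1/x].$$
Insert this into $\sqrt{\tau(d^*)}=M\sum_j\sqrt{w_j\hat c_{n_j}}$. The first part contributes at most $4\sqrt{M\hat c_{d^*-1}}\le4\sqrt{A(x)}$.

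For the second part, group the depths $n_j$ according to the last $l\in\mathcal L$ with $l\le n_j$. In the group of $l$ we have $v_{n_j}\le v_l$ and $\hat c_{n_j}\le2Rc_l$. This group contributes at most $4\sqrt2\,RM\sqrt{c_lv_l}$, and it contributes nothing if $v_l<1/x$. Thus
$$\sqrt{\tau(d^*)}\le4\sqrt{A(x)}+6\sqrt{C(x)},$$
and $\tau(d^*)\le52(A(x)+C(x))$. ∎

*Proof of Theorem 1(a).* We first show that step 4.5 is rarely reached. Call a plan *poor* if $t<1-R^{-1/2}$. By Lemma 1, a poor plan of depth $d$ passes its test with probability
$$t^R\le(1-R^{-1/2})^{R-1}e^{-m\varepsilon_d}.$$
Depth $d$ receives a plan with probability at most $\min(1,M(\varepsilon_{d-1}-\varepsilon_d))$. Group the depths $d\ge1$ by the value $i=\lfloor m\varepsilon_d\rfloor$. Apart from the first depth of a group, the differences $\varepsilon_{d-1}-\varepsilon_d$ in that group sum to at most $1/m$. The probability that some poor plan passes is therefore at most
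$$(1-R^{-1/2})^{R-1}(1+M/m)\sum_{i\ge0}e^{-i}=O(1/R).$$
So step 4.5 is reached with probability $O(R^{-1/2})$.

Next, condition on a pilot sample that satisfies (5). We may draw the $R$ test runs for $d^*$ in advance. By Lemma 4, they all succeed with probability $1-O(1/R)$. In that case the loop ends no later than the first round with $z\ge z^*$. Indeed, if $z\ge W$, the pilot sample is complete. If $z\ge2\tau(d^*)$, it has reached depth $d^*$, which takes $M\hat c_{d^*-1}\le z$ terms, and $d^*$ is eligible for its test. Thus only rounds with $z<2z^*$ are used.

The values of $z$ in these rounds sum to less than $4z^*$. By Lemma 4, the runs of S3 made in them, step 4.4 included, have mean total cost at most $52R(R+1)z^*$. This cost exceeds $R^3z^*$ with probability $O(1/R)$.

An exit from step 4.1 in these rounds requires $W<2z^*$. Let $D$ be the first depth with $\hat r_D=0$. By (5) and (6), $r_D\le2R/M$ and $c_{D-1}\le3RW/M$. By (4), the run of S0 in step 4.1 costs more than $W$ with probability at most $5Rm/M$.

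Altogether, $N\le(R^3+4)z^*$ with probability $1-O(R^{-1/2})$. Choose $R$ so that this probability is at least $1-\beta$. In terms of the original $m$, we have $RM\le2R^7m$. Lemma 5 and the inequality $\lambda T(x)\le T(\lambda x)$ complete the proof. ∎

## 4. LOWER BOUNDS FOR ALL GENERATORS.

Fix a generator and a profile. We build bounds by giving each point a *type*: "accept at $n$", "reject at $n$" (where $n\ge1$), or "frozen". In the first two cases, the terms at $x$ are $(0,h(x))$ before depth $n$. From depth $n$ on, they are $(h(x),h(x))$ or $(0,0)$, respectively. At a frozen point, all terms are $(0,h(x))$. An assignment of types is an input if no point is frozen and $h$ has integral one over the accepting points.

Let $P$ be the law that gives probability $p(\varepsilon_{n-1}-\varepsilon_n)$ to "accept at $n$" and $p(\eta_{n-1}-\eta_n)$ to "reject at $n$". Divide the line into $s$ intervals, called *cells*, over each of which $h$ has integral $\gamma/s$. For a law $Q$ on types, let $Q_s$ refer to the experiment in which the cells receive independent types with law $Q$ and the generator is run for at most $k$ terms. This makes sense even when the assignment is not an input. Below, $o(1)$ refers to $s\to\infty$ with everything else fixed.

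**Lemma 6.** (a) *The law of $\min(N,k+1)$ under $P_s$ is within $o(1)$, in total variation, of a mixture of its laws on inputs with the given profile.*

(b) *If $Q(\mathrm{accept})\le p(1-\delta)$ and $Q(\mathrm{reject})\le1-p$, where $0\le\delta\le1$, then*
$$Q_s(N\le k)\le(1-\delta)^m+o(1).$$

*Proof.* Suppose that a list of $s$ types, with frequencies tending to $Q$, is assigned to the cells in random order. At most $k$ cells are visited, and their types, in order of first visit, form a sample without replacement from the list. The run therefore differs from a run under $Q_s$ by $o(1)$ in total variation. This remains true if $o(s)$ cells are subdivided among several types.

For (a), give $\lfloor sP(\omega)\rfloor$ cells to each type $\omega$. Subdivide the remaining $o(s)$ cells so that each type has exactly its prescribed mass. Every ordering is then an input with the given profile.

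For (b), give $\lfloor sQ(\omega)\rfloor$ cells to each accepting or rejecting type $\omega$, and freeze the rest. Also freeze one rejecting cell, if there is one. For large $s$, at most $(1-p)s-1$ cells are rejecting. Fix an ordering, and let $F$ be the union of the accepting cells. Then $\int_Fh\le1-\delta$.

Take any cell outside $F$. The accepting and frozen cells together carry $h$-integral at least $1+\gamma/s$. So there is a set $F'$ of frozen points, disjoint from the chosen cell, with $\int_{F\cup F'}h=1$. Let $F'$ accept at $k+1$, and let the other frozen points reject at $k+1$. This gives an input whose density vanishes on the chosen cell, and the first $k$ answers to the generator are unchanged. Hence, on $\{N\le k\}$, almost surely no output lies in that cell.

As the cell was arbitrary, all $m$ outputs lie in $F$ almost surely on $\{N\le k\}$. On any of the inputs just constructed, the probability that all outputs lie in $F$ is $(\int_Fh)^m\le(1-\delta)^m$. Averaging over the orderings gives (b). ∎

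For a law $Q$, put $\rho_n=\gamma Q(\text{open at depth }n)$, so that $\rho_n=r_n$ when $Q=P$. Say that a cell is *advanced from $n$* when it is open at depth $n$ and a term of index $n+1$ is first requested in it. Write the expected number of such cells under $Q_s$ as $y_n\rho_n$, with $y_n=0$ if $\rho_n=0$.

Given the past, a cell being advanced from $n$ has law $Q$ conditioned on being open at depth $n$. So the expected number of cells found open at depth $n+1$ is $y_n\rho_{n+1}$, and only these can be advanced further. Therefore
$$y_0\ge y_1\ge\cdots,\qquad\sum_ny_n\rho_n\le E_{Q_s}\min(N,k).\tag{7}$$

**Lemma 7.** *Suppose that a part of $Q$ of mass $p\delta$, consisting of types open at depth $D$, is marked. Suppose that the unmarked accepting mass is at most $p(1-\delta)$, and that the unmarked rejecting mass is at most $1-p$. Then*
$$Q_s(N\le k)\le\frac{\delta\,E_{Q_s}\min(N,k)}{\rho_0+\cdots+\rho_D}+(1-\delta)^m+o(1).$$

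*Proof.* Mark the cells independently, according to their types. A cell advanced from $D$ is marked with conditional probability $\delta/\rho_D$. The expected number of marked cells advanced from $D$ is thus $\delta y_D$, which by (7) is at most the fraction displayed. If there is no such cell, freezing all marked cells leaves the run unchanged. Apply Lemma 6(b) to the law obtained by this freezing. ∎

The next lemma moves mass from acceptances to rejections in a way that is hard to detect at every depth.

**Lemma 8.** *If $C(x)>0$, there is a law $Q$ with a density $L$ relative to $P$ such that $1/2\le L\le3/2$, $L\ge1$ on rejecting types, and*
$$Q(\mathrm{accept})=p(1-\delta),\qquad \frac1{16x}\le\delta\le\frac1{8x}.$$
*Moreover, for all $s$ and $k$,*
$$P_s(N\le k)\le Q_s(N\le k)+\sqrt{k/C(x)}.$$

*Proof.* For a type with law $P$, let $I$ indicate acceptance, and let $I_n$ be the conditional expectation of $I$ given what is known at depth $n$. Then $E(I-I_n)^2=pu_n$, where $u_n=\varepsilon_n\eta_n/r_n$ (and $u_n=0$ if $r_n=0$). Note that $v_n/2\le u_n\le v_n$.

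In this proof, $l$ ranges over the elements of $\mathcal L$ with $v_l\ge1/x$. They form a finite initial segment of $\mathcal L$. Put
$$\theta_l=\frac{\sqrt{c_l/v_l}}{8\sqrt{C(x)}},\qquad L=1-\sum_l\theta_l(I-I_l).$$
Each $\theta_l$ is at least $\sqrt2$ times its predecessor, and $\theta_l\le1/(8xv_l)\le1/8$. Hence $|L-1|\le1/2$. Clearly $E(L)=1$, and $L\ge1$ when $I=0$. Also $E(LI)=p(1-\delta)$ with $\delta=\sum_l\theta_lu_l$. The bounds on $\delta$ follow from $\sum_l\theta_lv_l=1/(8x)$.

Let $L_n$ be the conditional expectation of $L$ at depth $n$, and put $\Theta_n=\sum_{l\le n}\theta_l$. Then
$$L_{n+1}-L_n=-\Theta_n(I_{n+1}-I_n),\qquad E(I_{n+1}-I_n)^2=p(u_n-u_{n+1}).$$
Let $E_n$ denote expectation given that the type is open at depth $n$, an event of probability $pr_n$. For the outcome of one advance from $n$, the Kullback–Leibler divergence of its law under $P$ from its law under $Q$ is
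$$E_n\log\frac{L_n}{L_{n+1}}\le E_n\Big(\frac{L_n}{L_{n+1}}-1\Big)=E_n\frac{(L_{n+1}-L_n)^2}{L_nL_{n+1}}\le\frac{4\Theta_n^2(u_n-u_{n+1})}{r_n}.$$

The run is determined by the generator's own random numbers and the outcomes of the advances. Take $y_n$ as in (7), under $P_s$. We have $\Theta_n\le4\theta_l$ for the last $l\le n$. By the chain rule, the divergence between the two runs is therefore at most
$$4\sum_ny_n\Theta_n^2(u_n-u_{n+1})\le64\sum_ly_l\theta_l^2v_l=\frac1{C(x)}\sum_ly_lc_l .$$
If $l'$ is the predecessor of $l$, then $c_l\le2(c_l-c_{l'})$, so that $y_lc_l\le2\sum_{l'<n\le l}y_nr_n$. For $l=0$ we have $y_0c_0=y_0r_0$. By (7), the divergence is at most $2k/C(x)$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1(b).* Let $x\ge1$. First take the last $D$ with $\varepsilon_D\ge1/x$, so that $A(x)=xc_D$. Under $P$, mark mass $p/x$ among the types that accept after $D$. Lemma 7 gives
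$$P_s(N\le k)\le k/A(x)+e^{-m/x}+o(1).\tag{8}$$

Next suppose that $C(x)>0$. Take the last $D$ with $\eta_D\ge1/x$, so that $B(x)=xc_D$. The law $Q$ of Lemma 8 has rejecting mass $1-p+p\delta$, of which at least $p\eta_D\ge p\delta$ lies after depth $D$. Mark mass $p\delta$ there. Since $\rho_n\ge r_n/2$, Lemmas 7 and 8 give
$$P_s(N\le k)\le k/B(x)+\sqrt{k/C(x)}+e^{-m/(16x)}+o(1).\tag{9}$$

One of $A(x)$ and $\min(B(x),C(x))$ is at least $T(x)/2$. By (8), (9) and Lemma 6(a), the infimum of $\Pr(N\le k)$ over inputs with the given profile is at most
$$2k/T(x)+\sqrt{2k/T(x)}+e^{-m/(16x)}.\tag{10}$$
If $m<K$, then $T(m/K)=0$ and there is nothing to prove. Otherwise take $x=m/\sqrt K$ and $k=\lfloor T(m/K)\rfloor$. Then $k\le T(x)/\sqrt K$, and (10) is less than $\beta$ when $K$ is large. ∎

*Proof of the lower bound in Theorem 1(c).* On any input, the trials of S0 have independent types with law $P$. So (7) and the count in the proof of Lemma 7 apply to trials in place of cells.

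Let $x\ge1$. If $A(x)\ge B(x)$, mark mass $p/x$ among the acceptances after the last $D$ with $\varepsilon_D\ge1/x$. Otherwise do the same with rejections and $\eta_D$. The probability that a marked trial is advanced from $D$ within $k$ terms is at most $k/(xc_D)\le2k/T_0(x)$. The probability that S0 meets no marked trial is $(1-1/x)^m$ in the first case and $(1+1/x)^{-m}$ in the second. Since S0 finishes every trial that it starts,
$$\Pr(N\le k)\le2k/T_0(x)+e^{-m/(2x)}.$$
Conclude as in part (b). ∎

*Proof of Theorem 2.* The mean cost of S0 was found in Section 3. Let $\bar N$ be the supremum in the theorem, and assume that it is finite. Pass to a subsequence of $s$ along which $P_s(N>k)$ has a limit $q_k$ for each $k\ge0$. By Lemma 6(a), $\sum_kq_k\le\bar N$. Since $q_k$ is nonincreasing, $kq_k\to0$. It suffices to show that $\bar N\ge mc_D$ whenever $r_D>0$.

Suppose that $\varepsilon_D>0$. For $0<\delta\le\varepsilon_D$, mark mass $p\delta$ of $P$ among the acceptances after $D$. Lemma 7 gives
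$$1-(1-\delta)^m\le q_k+\delta\bar N/c_D .$$
Let $k\to\infty$, divide by $\delta$, and let $\delta\to0$.

Suppose instead that $\eta_D>0$. Fix $\kappa>0$, put $\theta=\kappa/k$ with $k$ large, and let $Q$ have density $1-\theta(I-p)$ relative to $P$. Its accepting mass is $p(1-\delta)$, where $\delta=\theta(1-p)$. For large $k$ we can mark mass $p\delta$ among its rejections after $D$. We have $\rho_n\ge(1-\theta)r_n$. Since at most $k$ cells are visited, the likelihood ratio of the run is at most $(1+\theta)^k\le e^\kappa$. Lemma 7 now gives
$$1-(1-\delta)^m\le e^\kappa\Big(q_k+\frac{\delta\bar N}{(1-\theta)c_D}\Big).$$
Divide by $\delta$ and let $k\to\infty$. As $kq_k\to0$, we obtain $m\le e^\kappa\bar N/c_D$. Finally, let $\kappa\to0$. ∎

## 5. POLYNOMIAL ERRORS AND THE EXPONENTIAL DISTRIBUTION.

**Polynomial errors.** Let $\varepsilon_n\asymp n^{-a}$ and $\eta_n\asymp n^{-b}$, where $a,b>0$, and put $\alpha=\min(a,b)$. Here $\asymp$ means that the ratio stays between positive constants. Table 1 gives the orders of $T_0(m)$ and $T(m)$ as $m\to\infty$.

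TABLE 1. Order of the Number of Terms for $m$ Variates, at a Fixed Probability.

| Range | Series method | Optimum |
|---|---|---|
| $\alpha>1$ | $m$ | $m$ |
| $\alpha=1$ | $m\log m$ | $m\log m$ |
| $\alpha<1$, and $a\le b$ or $b\ge1/2$ | $m^{1/\alpha}$ | $m^{1/\alpha}$ |
| $b<\min(a,1/2)$, $a+b>1$ | $m^{1/b}$ | $m^2$ |
| $b<\min(a,1/2)$, $a+b=1$ | $m^{1/b}$ | $m^2\log^2m$ |
| $b<\min(a,1/2)$, $a+b<1$ | $m^{1/b}$ | $m^{1+(1-b)/a}$ |

*Proof.* The middle column follows from $r_n\asymp n^{-\alpha}$. If $a\le b$, then $B=O(A)$. If $1/2\le b<a$, then $B(x)=O(x^2)$, while $C(x)\ge\gamma v_0x^2$ for large $x$. In both cases $T\asymp T_0$.

Now let $b<\min(a,1/2)$. Then $c_n\asymp n^{1-b}$, $A(x)\asymp x^{1+(1-b)/a}$ and $B(x)\asymp x^{1/b}$. Along $\mathcal L$, successive values of $c_l$ have ratios between $2$ and $3$, and
$$c_lv_l\asymp c_l^{(1-a-b)/(1-b)}.$$
The sum defining $C(x)$ ends at $c_l\asymp x^{(1-b)/a}$. Thus $C(x)$ has order $x^2$, $x^2\log^2x$ or $x^{1+(1-b)/a}$, according as $a+b$ is greater than, equal to, or less than one. In all three cases $A=O(C)$ and $C=o(B)$. ∎

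**Arbitrarily slow upper bounds.** Suppose only that $\varepsilon_n=O(n^{-a})$ with $a>1$. Since $c_n\le\gamma(n+1)$, we have $A(x)=O(x^{1+1/a})$ and $c_lv_l=O(c_l^{1-a})$. Hence $T(m)=O(m^2)$, with a constant that does not depend on the upper bounds. If, for example, $\eta_n\asymp1/\log n$, then S0 needs a number of terms exponential in $m$, while the optimum has order $m^2$.

**The exponential distribution.** Unequal errors arise naturally when $h$ has heavier tails than $f$. For $x>0$, let $f(x)=e^{-x}$, and let $h$ be a dominating multiple of $(1+x)^{-1-b}$, where $0<b\le1$. As bounds, take the Taylor polynomials of degrees $2n-1$ and $2n$, made monotone as in assumption (ii).

For $x\le n/2$, the two polynomials differ by at most $(e/4)^{2n}$. For $x\ge2n$, all those of even degree up to $2n$ are at least one, so that $f_n=h$ there when $n$ is large. It follows that $\varepsilon_n=O(e^{-n/2})$ and $\eta_n\asymp n^{-b}$. Thus $T(m)\asymp\min(B(m),m^2)$.

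The case $b=1$ is the one for which Devroye (1981, Remark 1) noted an infinite expected time. By Theorem 2, no generator has bounded expected cost over the inputs with this profile. By Theorem 1, the typical cost $m\log m$ of S0 has the minimax order. For $b<1/2$, S4 reduces the typical cost from order $m^{1/b}$ to $O(m^2)$.

**Remark 1.** The lower bounds concern generators that, like S0, are exact on all inputs, and they are worst-case bounds for a given profile. They do not apply to a method designed for one density, to a method whose correctness relies on known error rates, or to one that can obtain late terms without the earlier ones.

**Remark 2.** Unlike S0, algorithm S4 uses the value of $\gamma$ and the normalization of $f$. Its constant $K$ is large, and step 4.5, which is reached with probability at most $\beta$, can be very slow. It shows that the lower bound is attained, and we make no claim about its speed in practice.
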